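# Impact of the synaptic weight distribution on the instabilities created by chain motifs in excitatory-inhibitory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain motifs can destabilize an inhibition-dominated network. The existing theory of this effect treats synaptic weights as Gaussian and predicts a single unstable outlier. Here we ask which weight distributions give rise to the instability, and how many modes it involves. We study networks of $N$ neurons whose weight magnitudes are a monotone function of correlated Gaussian variables. Their distribution is fixed, has at most a lognormal tail, and is shared up to scale by excitatory and inhibitory synapses.

We determine the leading-order outliers exactly, and characterize the distributions that remain stable at all gains when chain motifs are over-represented. The lognormal distributions are the only non-constant ones that withstand both an excess and a deficit of chain motifs. At any fixed connection probability below one, an excess of chain motifs instead creates an unbounded number of unstable modes as the gain grows. When convergent, divergent and chain motifs have equal positive strength and weights scale as $N^{\nu-1}$ with $0<\nu<1/2$, this number grows as $\log N$. The prefactor depends only on $\nu$ and the underlying Gaussian correlation. For binary connections with the same motif constraint, and weights equal to a small multiple of $N^{-1/2}$, we determine the number up to a bounded error.

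## Introduction

Cortical connectivity departs from that of a classical random network in two well-documented ways. Synapses that share a neuron are correlated, and the distribution of individual weights is far from Gaussian: most connections are absent, and the remaining ones are roughly lognormal [1,2].

Among pair-wise correlations, chain motifs have a special dynamical role [3,4]. Shao, Dahmen, Recanatesi, Shea-Brown and Ostojic [1] showed that, in an inhibition-dominated Gaussian network, an excess of chain motifs adds a positive outlier to the usual negative one. They extended this rank-two picture to sparse networks by matching the first two moments of the weights. Yet in random graphs with correlated in- and out-degrees, which also have an excess of chains, one finds a single outlier [5,6]. Pair-wise statistics therefore cannot be the whole explanation.

In this study, we keep the Gaussian construction of motifs used in [1] and vary the distribution of the weights. We find that this distribution controls whether the instability exists, which sign of the chain correlation triggers it, and how many modes take part. Lognormal weights are the unique case in which neither sign destabilizes the network. Sparse networks lie at the other extreme: their outliers form a geometric ladder, and an excess of chain motifs makes half of its rungs positive.

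The closest rigorous results on outliers of directed networks are those of Hazra and Passuello [6]. They assume a mean connectivity of fixed rank and list growing rank as an open direction. The sparse networks studied here have a number of outliers that diverges with $N$. A recent mean-field theory finds that the effects of motifs do not depend on the weight distribution [7], but it concerns zero-mean couplings, so inhibition does not dominate.

Several of our tools are borrowed. Approximating a random matrix by an integral operator is classical in the symmetric case [8]. Our operator is a Hankel form on Fock space [9], and the link between positive Hankel kernels and mixtures of exponentials goes back to Hamburger and Widder [10] (see also [11]). For binary connections, it has the same non-zero eigenvalues as the persistence operator of a Gaussian moving average. Aurzada et al. [12] studied the leading eigenvalue of that operator at threshold zero, whereas we need its whole spectrum at every threshold.

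**Sec. I** introduces the model. **Sec. II** determines the outliers and classifies the stable weight distributions. **Sec. III** counts the unstable modes of sparse networks. All proofs are in the Appendices.

| Notation | Description |
|---|---|
| $J$ | Overall scale of the weights |
| $\beta$ | Excess of inhibition over excitation |
| $F$ | Function that sets the weight distribution |
| $t,\ q$ | Chain correlation of the Gaussian variables, $t=q/(1+q^2)$ |
| $\tau^c$ | Chain correlation of the weight magnitudes |
| $c,\ \theta$ | Connection probability and corresponding threshold |
| $\kappa_k$ | Rescaled limiting outliers |
| $U_N$ | Number of unstable modes |
| $G,\gamma,\phi,\Phi$ | Standard Gaussian variable, measure, density and distribution function |

## I. Network model

### A. Network connectivity

The network has $\alpha_EN$ excitatory neurons, for which $s_j=1$, and $\alpha_IN$ inhibitory neurons, for which $s_j=-g$. Inhibition dominates, meaning that $\beta=g\alpha_I-\alpha_E>0$.

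Motifs are generated by the unit-variance Gaussian variables

$$Z_{ij}=a_i+b_j+\xi_{ij},\qquad i\ne j. \tag{1}$$

The pairs $(a_i,b_i)$ are i.i.d. centered Gaussian vectors with variances $t_{\rm con},t_{\rm div}$ and covariance $t$. Independently, the pairs $(\xi_{ij},\xi_{ji})$, $i<j$, are i.i.d. centered Gaussian vectors with variances $1-t_{\rm con}-t_{\rm div}>0$ and an arbitrary correlation. These four parameters control the convergent, divergent, chain and reciprocal motifs. They force $|t|<1/2$, and we define $q\in(-1,1)$ by

$$t=\frac{q}{1+q^2}. \tag{2}$$

We call the motifs *aligned* if $t_{\rm con}=t_{\rm div}=t>0$. Then $a_i=b_i=\sqrt t\,x_i$ with $x_i$ standard Gaussian. This is the choice made in [1] for over-represented chains.

The connectivity matrix is

$$\mathbf J=J\,\mathbf A\,\mathbf S,\qquad A_{ij}=F(Z_{ij}),\quad A_{ii}=0,\quad \mathbf S={\rm diag}(s_j), \tag{3}$$

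with $J>0$. Throughout, $F$ is non-negative, non-decreasing and non-constant, with $F(z)\le Ce^{C|z|}$. Every non-constant distribution on $[0,\infty)$ with at most a lognormal tail is the law of such an $F(G)$. By monotonicity, the correlation coefficient $\tau^c$ of $A_{ij}$ and $A_{jk}$ has the sign of $t$.

We single out three cases:

- *Lognormal* weights: $F(z)=\bar w\,e^{\sigma z-\sigma^2/2}$.
- *Sparse* networks: $F$ vanishes on a half-line, so that the connection probability $c$ is less than one.
- *Binary* networks: $F(z)=1_{z>\theta}$, with $c=\Phi(-\theta)$. This is the thresholded-Gaussian SONET ensemble [3].

All parameters other than $J$ are fixed as $N\to\infty$. We write "w.h.p." for "with probability tending to one". Eigenvalues are counted with algebraic multiplicity.

### B. Network dynamics

The rates obey $\dot{\boldsymbol r}=-\boldsymbol r+\mathbf J\boldsymbol r+\boldsymbol I^{ext}$. The network is stable if all eigenvalues of $\mathbf J$ have real part below 1, and $U_N$ is the number with real part above 1.

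We say that the network is *stable at all gains* if, for every fixed $\Gamma>0$, it is w.h.p. stable for $J=\Gamma/N$. It is convenient to work with

$$\mathbf B=-\frac{\mathbf J}{\beta JN}, \tag{4}$$

which does not depend on $J$. Instabilities come from eigenvalues of $\mathbf B$ with negative real part.

## II. Eigenvalue outliers

### A. General approach

Let $\mathcal K_t$ be the Hilbert–Schmidt operator on $L^2(\gamma)$ with kernel

$$K_t(x,y)=\mathbb E\,F\Big({\rm sgn}(t)\sqrt{|t|}\,x+\sqrt{|t|}\,y+\sqrt{1-2|t|}\,G\Big). \tag{5}$$

Denote its non-zero eigenvalues by $\kappa_0,\kappa_1,\dots$, in order of decreasing modulus. In the basis of normalized Hermite polynomials, it is the weighted Hankel matrix

$$(\mathcal K_t)_{mn}={\rm sgn}(t)^m\,\frac{|t|^{(m+n)/2}\,h_{m+n}}{\sqrt{m!\,n!}},\qquad h_n=\mathbb E[F(G)\,He_n(G)]. \tag{6}$$

**Theorem 1.** *Let $\Omega\subset\mathbb C$ be an open set whose closure avoids $0$ and whose boundary contains no $\kappa_k$. Then w.h.p. $\mathbf B$ and $\mathcal K_t$ have the same number of eigenvalues in $\Omega$. This requires only the growth bound on $|F|$.*

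The outliers of $\mathbf J$ are thus $-\beta JN\kappa_k$ to leading order. They depend on the motifs only through $t$, so the dominance of chain motifs found in [1] holds for every weight distribution in our class.

The Gaussian approximation of a binary network corresponds to $F(z)=c+\sqrt{c(1-c)}\,z$. Then $h_n=0$ for $n\ge2$, and Eq. (6) gives

$$\kappa^2-c\kappa-c(1-c)\tau^c=0, \tag{7}$$

which is the outlier equation of [1].

### B. Weight distributions that remain stable

By Theorem 1, the network is stable at all gains exactly when ${\rm Re}\,\kappa_k\ge0$ for all $k$. Otherwise it is w.h.p. unstable whenever $JN\to\infty$.

**Theorem 2.**

*(i) Let $t>0$. The network is stable at all gains if and only if*

$$F(z)=\int e^{\sigma z}\,\mu(d\sigma) \tag{8}$$

*for a finite positive measure $\mu$ with compact support in $[0,\infty)$.*

*(ii) Let $t<0$, and let $F$ have the form (8). The network is stable at all gains if and only if $\mu$ is a point mass.*

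*(iii) For lognormal weights and any motif parameters, the only non-zero eigenvalue of $\mathcal K_t$ is $\kappa_0=\bar w e^{\sigma^2t}$. For every $\epsilon>0$, the network is w.h.p. stable when $J\le N^{-1/2-\epsilon}$.*

*In particular, given any $t_-<0<t_+$, a weight distribution is stable at all gains for both $t_-$ and $t_+$ if and only if it is lognormal.*

The criterion in (i) does not involve the size of $t$. A non-constant function of the form (8) is strictly increasing and grows at least exponentially. An arbitrarily small excess of chain motifs therefore destabilizes, at large gain, every distribution with an atom and every bounded, gamma or Weibull distribution.

The opposite behavior also occurs. If the weights are a positive constant plus a lognormal variable, an excess of chains is harmless and a deficit is destabilizing. This reverses the prediction of Eq. (7).

## III. Unstable modes in sparse networks

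### A. Arbitrary distribution of the non-zero weights

For $t>0$ the operator $\mathcal K_t$ is self-adjoint. Let $n_\pm(\epsilon)$ be the number of indices $k$ with $\pm\kappa_k>\epsilon$.

**Theorem 3.** *Consider a sparse network with $t>0$.*

*(i) As $\epsilon\to0$,*

$$n_+(\epsilon)\sim n_-(\epsilon)\sim\frac{\log(1/\epsilon)}{2\log(1/q)}. \tag{9}$$

*Hence $U_N\to\infty$ in probability whenever $JN\to\infty$.*

*(ii) If the motifs are aligned and $J=N^{\nu-1}$ with $0<\nu<1/2$, then in probability*

$$\frac{U_N}{\log N}\longrightarrow\frac{\nu}{2\log(1/q)}. \tag{10}$$

At a given $t$, neither the connection probability nor the distribution of the non-zero weights enters this law. Since $U_N$ is non-decreasing in $J$, Eq. (10) also bounds the strongly connected regime $J=J_0/\sqrt N$. For aligned motifs and every $\epsilon>0$, w.h.p. $U_N\ge(1-\epsilon)\log N/(4\log(1/q))$.

### B. Binary networks

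For binary connections, the individual outliers can be resolved. Put $r=-q$, $x_*=\theta/\sqrt{1+2t}$, $I_0=1$ and

$$I_n=\int_{y_0>\dots>y_{n-1}>0}\ \prod_{i=0}^{n-1}\phi(x_*+r^iy_i)\,dy. \tag{11}$$

**Theorem 4.** *Consider a binary network with $t\ne0$.*

*(i) The $\kappa_k$ are infinitely many, real, and of distinct moduli. Their signs are $(-1)^k$ if $t>0$, and they are all positive if $t<0$.*

*(ii) They are the reciprocals of the zeros of*

$$D(z)=\sum_{n\ge0}(-z)^n\,r^{n(n-1)/2}I_n. \tag{12}$$

*(iii) As $k\to\infty$,*

$$\kappa_k\sim\phi(x_*)\sqrt{1-q^2}\ \frac{(-q)^k}{\sqrt k}. \tag{13}$$

*(iv) As $t\to0$ at fixed $c$,*

$$\kappa_1\sim-(1-c)\,\tau^c\Big(1-\frac{\theta c}{\phi(\theta)}\Big). \tag{14}$$

By (i), a deficit of chain motifs leaves a binary network stable at all gains. The complex pair allowed by Eq. (7) does not appear at leading order.

For weak motifs, Eq. (7) gives $\kappa_1\sim-(1-c)\tau^c$. By (iv), this is correct to first order only at $c=1/2$. At the value $c=0.2$ used in [1], the last factor in Eq. (14) is about $0.40$, and it tends to zero as $c\to0$.

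### C. Strongly connected regime

**Theorem 5.** *Consider a binary network with aligned motifs. There are constants $C,L$ and a sequence $\epsilon_N\to0$ such that w.h.p.:*

- *for each $k$ with $|\kappa_k|\ge L/\sqrt N$, exactly one eigenvalue of $\mathbf B$ lies within $\epsilon_N|\kappa_k|+C/\sqrt N$ of $\kappa_k$, and it is real;*
- *all other eigenvalues of $\mathbf B$ have modulus at most $2L/\sqrt N$.*

*If $J=J_0/\sqrt N$ with $0<J_0<1/(2\beta L)$, then w.h.p.*

$$U_N=\frac{\log N-\log\log N}{4\log(1/q)}+O(1). \tag{15}$$

The ladder of outliers therefore persists down to the scale of the bulk. The bound on $J_0$ keeps the bulk itself stable.

## IV. Discussion

Our results support two conclusions of [1]: among pair-wise motifs, only chains set the leading outliers, and an excess of chains destabilizes sparse inhibition-dominated networks. The rank-two description, however, does not carry over to large sparse networks. With over-represented chains and growing gain, no approximation of fixed rank contains all their unstable modes.

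The special role of lognormal weights has a simple origin. The exponential turns the additive structure of Eq. (1) into a product of a presynaptic and a postsynaptic factor, so chain motifs only rescale the inhibitory feedback. Graphs with product-form connection probabilities share this property, which explains their single outlier [5,6]. An appendix of [1] summarizes SONET by such a product rule. Theorem 4 shows that the thresholded-Gaussian and product ensembles need to be distinguished.

Lognormality of the *non-zero* weights, which is what experiments report [2], gives no such protection in our model. Once any fraction of the connections is absent, Theorem 3 applies.

Our analysis has several limits. Correlations beyond second order are those induced by the Gaussian construction, and the two populations share their motif statistics. The connection probability is fixed, so the weakly connected regime of [1] is not covered. The counts (10) and (15) are proved for aligned motifs only. At $J\propto N^{-1/2}$, non-binary sparse networks have only a lower bound. Finally, the growth in $N$ is slow, so a single positive outlier may be all that is visible at the sizes simulated in [1].

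## Appendix A: Reduction to an integral operator

Standard facts on traces, singular values and exterior powers of compact operators are taken from [13].

### 1. Proof of Theorem 1

Fix $n\ge3$. The Gaussian vector $(Z_{12},Z_{23},\dots,Z_{n1})$ has unit variances, covariance $t$ between cyclic neighbors, and no other covariance. Hence

$$m_n=\mathbb E\big[F(Z_{12})F(Z_{23})\cdots F(Z_{n1})\big] \tag{A1}$$

depends only on $F$ and $t$. Evaluating it with $a_i={\rm sgn}(t)\sqrt{|t|}\,x_i$ and $b_i=\sqrt{|t|}\,x_i$ gives $m_n={\rm tr}\,\mathcal K_t^n=\sum_k\kappa_k^n$.

Expand ${\rm tr}\,\mathbf B^n$ over sequences of indices. The products of weights have uniformly bounded second moments. Only $O(N^{n-1})$ sequences contain a repeated index, and sequences with no common index give independent terms. Since $\sum_js_j=-\beta N$, the trace has mean $m_n+O(1/N)$ and variance $O(1/N)$. In the same way, $\|\mathbf B\|_F^2$ converges in probability to a constant.

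For a Hilbert–Schmidt operator $X$ with eigenvalues $\lambda_j$, define the entire function

$$\Delta_X(z)=\prod_j(1-z\lambda_j)\,e^{z\lambda_j+z^2\lambda_j^2/2}.$$

It satisfies $|\Delta_X(z)|\le\exp(|z|^2\|X\|_F^2)$, and near zero it equals $\exp(-\sum_{n\ge3}z^n\,{\rm tr}X^n/n)$.

Every subsequence of values of $N$ has a further subsequence along which $\|\mathbf B\|_F$ and all these traces converge almost surely. Along it, $\Delta_{\mathbf B}$ is locally bounded and its Taylor coefficients converge, so $\Delta_{\mathbf B}\to\Delta_{\mathcal K_t}$ locally uniformly. Hurwitz's theorem gives the claim. ∎

### 2. Size of the random part

Let $\mathbf W=\mathbf A-\mathbb E[\mathbf A\,|\,a,b]$. For every $\epsilon>0$, w.h.p.

$$\|\mathbf W\|\le N^{1/2+\epsilon},\qquad\text{and}\qquad\|\mathbf W\|\le C\sqrt N\ \text{ if $F$ is bounded.} \tag{A2}$$

To see this, condition on $(a,b)$. Each of the two triangular halves $X$ of $\mathbf W$ then has independent centered entries. Latała's inequality [14] gives $\mathbb E\|X\|\le C\sqrt N\max_{ij}(\mathbb EX_{ij}^4)^{1/4}$. The maximum is $N^{o(1)}$, because $\max_i(|a_i|+|b_i|)=O(\sqrt{\log N})$ w.h.p. For uniformly bounded entries, $\|X\|\le C\sqrt N$ with probability at least $1-2e^{-N}$ [15, Thm. 4.4.5].

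## Appendix B: Stable weight distributions

We prove Theorem 2. Put $e_\sigma(x)=\exp(\sigma\sqrt{|t|}\,x-\sigma^2|t|/2)$. If $F$ has the form (8) and $\tilde\mu(d\sigma)=e^{\sigma^2/2}\mu(d\sigma)$, then Eq. (5) gives

$$\mathcal K_{|t|}=\int e_\sigma\otimes e_\sigma\ \tilde\mu(d\sigma)\ \ge0. \tag{B1}$$

**(i)** Eq. (B1) proves sufficiency. Conversely, suppose $\mathcal K_t\ge0$. By Eq. (6), all finite sections of $(h_{m+n})$ are positive semidefinite. Hamburger's theorem then provides a positive measure $\tilde\mu$ on $\mathbb R$ with moments $h_n$.

The series $\sum h_nz^n/n!=\mathbb EF(z+G)$ is entire. Monotone convergence gives $\int\cosh(\sigma z)\,d\tilde\mu<\infty$ for all real $z$, and therefore

$$\int e^{\sigma z}\,\tilde\mu(d\sigma)=\mathbb EF(z+G).$$

The right-hand side is bounded as $z\to-\infty$ and grows at most exponentially as $z\to\infty$. So $\tilde\mu$ has compact support in $[0,\infty)$.

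The continuous function $\int e^{\sigma z-\sigma^2/2}\,d\tilde\mu$ has Hermite coefficients $h_n$. It thus equals $F$ almost everywhere, and everywhere because $F$ is monotone.

**(ii)** Let $P$ be the reflection $x\mapsto-x$ and write $\mathcal K=\mathcal K_{|t|}$. Then $\mathcal K_t=P\mathcal K$ has the same non-zero eigenvalues as the self-adjoint operator $\mathcal K^{1/2}P\mathcal K^{1/2}$. These are all positive exactly when the quadratic form of $P$ is non-negative on $(\ker\mathcal K)^\perp$.

By Eq. (B1), that space is the closed span of the $e_\sigma$ with $\sigma\in{\rm supp}\,\mu$. Moreover $\langle e_\sigma,Pe_{\sigma'}\rangle=e^{-|t|\sigma\sigma'}$. For a single point, the form is positive. For two distinct points, its determinant is

$$e^{-|t|(\sigma^2+\sigma'^2)}-e^{-2|t|\sigma\sigma'}<0.$$

**(iii)** The operator $\mathcal K_t$ has rank one and trace $\bar we^{\sigma^2t}$. Put $u_i=\bar we^{\sigma a_i-\sigma^2t_{\rm con}/2}$ and $v_j=e^{\sigma b_j-\sigma^2t_{\rm div}/2}$. The matrix $\mathbb E[\mathbf A\,|\,a,b]$ equals $uv^\top$ up to a diagonal of size $N^{o(1)}$. By Eq. (A2), $\|\mathbf A-uv^\top\|\le N^{1/2+\epsilon/2}$ w.h.p.

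By the law of large numbers, $v^\top\mathbf Su/N\to-\beta\kappa_0$, while $\|u\|\|\mathbf Sv\|=O(N)$. So $uv^\top\mathbf S$ has non-positive eigenvalues and is diagonalizable with bounded condition number. The Bauer–Fike theorem bounds the real parts of the eigenvalues of $\mathbf J$ by $CJN^{1/2+\epsilon/2}$, which tends to zero. ∎

## Appendix C: Spectrum of the operator for sparse networks

We prove Eq. (9). The last claim of Theorem 3(i) then follows from Theorem 1.

### 1. Factorization

Let $p$ be the centered Gaussian density of variance $1/2-t$. Choose $\delta$ so large that $f(w)=e^{-\delta w}F(w)$ decays exponentially. Let $T$ be the self-adjoint operator on $L^2(\mathbb R)$ with kernel $f(u+u')$, and set

$$(\mathcal C\psi)(u)=e^{\delta u}\int p(u-\sqrt t\,x)\,\psi(x)\,\gamma(dx).$$

Then $\mathcal K_t=\mathcal C^*T\mathcal C$. The kernel of $\mathcal C\mathcal C^*$ is $e^{\delta(u+u')}$ times a bivariate Gaussian density with correlation $2t=2q/(1+q^2)$. After an affine change of the variable $u$, it is proportional to Mehler's kernel

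$$\frac{1}{\sqrt{\pi(1-q^2)}}\exp\Big(-\frac{(1+q^2)(u^2+u'^2)-4quu'}{2(1-q^2)}\Big)=\sum_kq^k\chi_k(u)\chi_k(u'),$$

where the $\chi_k$ are the orthonormal Hermite functions.

By the polar decomposition of $\mathcal C$, the $\kappa_k$ are, up to a common positive factor, the non-zero eigenvalues of

$$\mathcal DT\mathcal D,\qquad\mathcal D\chi_k=q^{k/2}\chi_k.$$

This factor does not affect Eq. (9), so we drop it. In the new variable, $f$ is still real and non-zero, vanishes on a left half-line, and decays exponentially. We normalize $\|f\|_1=1$, so that $\|T\|\le1$.

### 2. Estimates on Hermite functions

Let $\mathcal H_n$ be the complex span of $\chi_0,\dots,\chi_{n-1}$, with orthogonal projection $\Pi_n$. It is invariant under reflection and under the Fourier transform.

Multiplication by $u$ and differentiation both map $\mathcal H_n$ into $\mathcal H_{n+1}$ with norm at most $\sqrt{2n}$. For $v\in\mathcal H_{2n}$ we thus have $\|u^nv\|\le(6n)^{n/2}\|v\|$, whence

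$$\|1_{|u|>5\sqrt n}\,v\|\le2^{-n}\|v\|. \tag{C1}$$

Also $|v(u)|^2\le\|v\|\|v'\|\le2\sqrt n\|v\|^2$. For a measurable set $E$, the operator $\Pi_{2n}1_E\Pi_{2n}$ therefore has trace at most $2\sqrt n|E|$. Consequently,

$$\|1_Ev\|^2\le\tfrac18\|v\|^2\quad\text{on a subspace of $\mathcal H_{2n}$ of codimension at most }16\sqrt n\,|E|. \tag{C2}$$

### 3. Lower bound

Functions concentrated on the left half-line are almost null for the quadratic form of $T$. Pairing each with its image under $T$ will give one positive and one negative direction.

Fix $0<\eta<1/100$, let $n$ be large, and put $d=\lceil\eta n\rceil$. The constants $c_1,c_2>0$ below depend only on $\eta$ and $f$.

**Step 1: an almost null subspace.** By reflection, $\Pi_n1_{u<0}\Pi_n$ and $\Pi_n-\Pi_n1_{u<0}\Pi_n$ have the same spectrum. So $\|1_{u<0}v_0\|^2\ge\|v_0\|^2/2$ on a subspace of $\mathcal H_n$ of dimension at least $n/2$.

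Apply Eq. (C1), and Eq. (C2) with $E=[-2\eta\sqrt n,0]$. We obtain a subspace $V_0\subset\mathcal H_n$ of dimension at least $(1/2-32\eta)n$ whose elements have at least a quarter of their squared norm in $[-5\sqrt n,-2\eta\sqrt n]$.

For $|u|\le5\sqrt n$, take $d$ independent variables with values $\pm5\sqrt n$ and mean $u$. Let $Q(u)$ be the probability that their average is at most $-\frac32\eta\sqrt n$. This is a polynomial of degree at most $d$. By Hoeffding's inequality,

$$Q\ge\tfrac12\ \text{ on }[-5\sqrt n,-2\eta\sqrt n],\qquad0\le Q\le e^{-\eta^2d/200}\ \text{ on }[-\eta\sqrt n,5\sqrt n].$$

For $v_0\in V_0$, the function $v=Qv_0$ lies in $\mathcal H_{n+d}$ and satisfies $\|v\|\ge\|v_0\|/4$. With Eq. (C1), this shows that $\|1_{u>-\eta\sqrt n}\,v\|/\|v\|$ is exponentially small in $n$. Since $f(u+u')=0$ when $u,u'\le-\eta\sqrt n$,

$$|\langle Tv,v\rangle|\le e^{-c_1n}\|v\|^2\quad\text{on }V_1=QV_0, \tag{C3}$$

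and $\dim V_1=\dim V_0$.

**Step 2: $T$ barely raises the degree.** For $v\in\mathcal H_{n+d}$, write $Tv=\int f(w)\,\check v(\cdot-w)\,dw$, where $\check v(u)=v(-u)$.

The Taylor polynomial of $\check v(\cdot-w)$ of degree $d-1$ in $w$ lies in $\mathcal H_{n+2d}$. For $|w|\le\eta\sqrt n/20$, the remainder has norm at most

$$\frac{|w|^d(6n)^{d/2}}{d!}\|v\|\le2^{-d}\|v\|.$$

The other values of $w$ carry a mass of $|f|$ that is exponentially small in $\sqrt n$. Hence

$$\|(1-\Pi_{n+2d})Tv\|\le e^{-c_2\sqrt n}\|v\|. \tag{C4}$$

**Step 3: $T$ is rarely very small.** The Paley–Wiener theorem [16, Thm. XII] states that a non-zero $f\in L^2$ that vanishes on a half-line satisfies

$$\int\frac{\big|\log|\hat f(\omega)|\big|}{1+\omega^2}\,d\omega<\infty.$$

By dominated convergence, $\int_{|\omega|\le5\sqrt n}|\log|\hat f||=o(n)$. The set

$$E=\{|\omega|\le5\sqrt n:\ |\hat f(\omega)|\le e^{-c_2\sqrt n/3}\}$$

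therefore has measure $o(\sqrt n)$.

As $f$ is real, $\|Tv\|/\|v\|=\|\hat f\hat v\|/\|\hat v\|$. Applying Eqs. (C1) and (C2) to $\hat v$, we find a subspace $V_2\subset V_1$ of dimension at least $(1/2-33\eta)n$ on which

$$\|Tv\|^2\ge\tfrac14e^{-2c_2\sqrt n/3}\|v\|^2. \tag{C5}$$

**Step 4: test functions of each sign.** For a unit vector $v\in V_2$, Eq. (C3) and $\|T\|\le1$ give

$$\pm\langle T(v\pm Tv),v\pm Tv\rangle=\pm\langle Tv,v\rangle+2\|Tv\|^2\pm\langle T^2v,Tv\rangle\ \ge\ \|Tv\|^2-e^{-c_1n}.$$

Replace $v\pm Tv$ by $v_\pm=v\pm\Pi_{n+2d}Tv$. By Eq. (C4), this changes the left-hand side by at most $4e^{-c_2\sqrt n}$. With Eq. (C5),

$$\pm\langle Tv_\pm,v_\pm\rangle\ge\tfrac18e^{-2c_2\sqrt n/3}.$$

In particular, the linear maps $v\mapsto v_\pm$ are injective. Since $\|\mathcal D^{-1}v_\pm\|^2\le4q^{-(n+2d)}$, the min-max principle for $\mathcal DT\mathcal D$ yields

$$n_\pm\big(q^{(1+3\eta)n}\big)\ge(1/2-33\eta)n$$

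for large $n$. Letting $\eta\to0$ proves both lower bounds in Eq. (9).

### 4. Upper bound

The two lower bounds together give $|\kappa_j|\ge q^{j+o(j)}$. Horn's inequality for singular values, $\prod_{j<k}\sigma_j(XY)\le\prod_{j<k}\sigma_j(X)\sigma_j(Y)$, gives $\prod_{j<k}|\kappa_j|\le q^{k(k-1)/2}$. With $l=\lfloor(1-\eta)k\rfloor$,

$$|\kappa_k|^{k-l}\le\prod_{l\le j<k}|\kappa_j|\le q^{(k^2-l^2)/2+o(k^2)}.$$

Thus $|\kappa_k|\le q^{(1-\eta/2)k+o(k)}$ for every $\eta$, and

$$|\kappa_k|=q^{k+o(k)}. \tag{C6}$$

It follows that $n_+(\epsilon)+n_-(\epsilon)\sim\log(1/\epsilon)/\log(1/q)$, so both lower bounds are sharp. ∎

## Appendix D: Spectrum of the operator for binary networks

We prove the four parts of Theorem 4 in turn.

### 1. Signs

We use the classical total-positivity argument of Kellogg, Gantmacher and Krein [17]. For increasing sequences $(x_i)$ and $(y_j)$, subtracting successive columns gives

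$$\det[\Phi(y_j-x_i)]=\int_{u_1<y_1<u_2<\dots<u_n<y_n}\det[\phi(u_j-x_i)]\,du>0,$$

because $\det[e^{x_iu_j}]>0$.

Up to increasing affine changes of variables, $K_t(x,y)=\Phi(y+{\rm sgn}(t)x)$. The exterior power $\wedge^n\mathcal K_t$ acts on functions of increasing $n$-tuples with kernel $\det[K_t(x_i,y_j)]$. This kernel has the strict sign $\varepsilon_n=1$ for $t<0$, and $\varepsilon_n=(-1)^{n(n-1)/2}$ for $t>0$.

Jentzsch's theorem [18, Ch. V, §§5–6] states that a compact integral operator with a strictly positive kernel has a positive, algebraically simple eigenvalue that exceeds all others in modulus. The non-zero eigenvalues of $\wedge^n\mathcal K_t$ are the products of $n$ of the $\kappa_k$ with distinct indices. Hence, for every $n$,

$$\varepsilon_n\kappa_0\cdots\kappa_{n-1}>0\qquad\text{and}\qquad|\kappa_{n-1}|>|\kappa_n|.$$

This proves (i).

### 2. The determinant

For $n\ge3$, the Gaussian vector in Eq. (A1) has the same law as $\big((G_{i+1}+qG_i)/\sqrt{1+q^2}\big)_i$, with independent standard $G_i$ and cyclic indices. Put $u_i=G_i-x_*$. Then

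$$m_n=\mathbb E\prod_iH(u_i,u_{i+1}),\qquad H(u,u')=1_{u'>ru}.$$

Consider the Fredholm series

$$\sum_n\frac{(-z)^n}{n!}\,\mathbb E\det[H(u_i,u_j)]_{i,j<n}.$$

It is entire by Hadamard's inequality. By the cycle expansion of the determinant, it equals $\Delta_{\mathcal K_t}(z)$ times the exponential of a quadratic polynomial. Its zeros are therefore the $1/\kappa_k$.

To compute it, write $H(u,u')=1_{u'>0}-V(u,u')$. The kernel $V$ vanishes unless $|u'|<|u|$, so the matrix $\mathbf V=[V(u_i,u_j)]$ is nilpotent and ${\rm adj}(-\mathbf V)=\mathbf V^{n-1}$. With $\ell_j=1_{u_j>0}$ and $\boldsymbol e$ the all-ones vector, the matrix determinant lemma gives

$$\det[H(u_i,u_j)]=\ell^\top\mathbf V^{n-1}\boldsymbol e.$$

Each non-zero term on the right visits all $n$ indices once. By exchangeability,

$$\frac1{n!}\,\mathbb E\det[H(u_i,u_j)]=\mathbb E\Big[1_{u_0>0}\prod_{i=1}^{n-1}V(u_{i-1},u_i)\Big].$$

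Integration against $V(u,\cdot)$ is the oriented integral from $0$ to $ru$. The substitution $u_i=r^iy_i$ turns the right-hand side into $r^{n(n-1)/2}I_n$, which proves (ii). For $\theta=0$ and $q\ge0$, an equivalent equation for the leading eigenvalue is Lemma 6 of [12].

### 3. Asymptotics of the coefficients

We show that

$$R_n:=\frac{I_{n+1}}{I_n}\sim\phi(x_*)\sqrt{\frac{1-r^2}{n}}. \tag{D1}$$

In Eq. (11), set $y_i=0$ for $i\ge n$ and change variables by

$$(1-r^{2j+2})(y_j-y_{j+1})=w\,\omega_j,\qquad0\le j<n,$$

where $w>0$ and $\omega$ lies in the unit simplex. Then $y_i=w(1+\delta_i)$ for all $i\ge0$, with

$$\delta_i=-\sum_{j<i}\omega_j+\sum_{j\ge i}\frac{r^{2j+2}}{1-r^{2j+2}}\,\omega_j.$$

Summation by parts gives $(1-r^2)\sum_ir^{2i}y_i=w$, that is, $\sum_ir^{2i}\delta_i=0$. Expanding the Gaussian densities, we obtain

$$I_n=\frac{\phi(x_*)^n}{(n-1)!\prod_{j=1}^n(1-r^{2j})}\int_0^\infty w^{n-1}e^{-\frac{x_*w}{1-r}-\frac{w^2}{2(1-r^2)}}\ \Xi_n(w)\,dw, \tag{D2}$$

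where, for $\omega$ uniform on the simplex,

$$\Xi_n(w)=\mathbb E\exp\Big(-x_*w\sum_ir^i\delta_i-\frac{w^2}2\sum_ir^{2i}\delta_i^2\Big).$$

Let $Y=\sum_j|r|^j\omega_j\le1$. Then $\sum_i|r|^i|\delta_i|\le CY$. Since $\mathbb E\omega_j^k\le k!/n^k$, Minkowski's inequality gives $\mathbb EY^k\le k!(C/n)^k$.

For $w\le n^{2/3}$, this yields $\Xi_n(w)\le\mathbb Ee^{CwY}\le1+O(n^{-1/3})$. Jensen's inequality gives the matching bound $\Xi_n(w)\ge1-O(n^{-1/3})$. For all $w$, we have $\Xi_n(w)\le e^{Cw}$.

Let $M_n$ be the integral in Eq. (D2) without the factor $\Xi_n$. Its integrand is maximal at $w_n=\sqrt{n(1-r^2)}+O(1)$. The second derivative of its logarithm is at most $-1$ everywhere, and is bounded near $w_n$. The integrand is thus at most $CM_ne^{-(w-w_n)^2/2}$.

Hence the integral in Eq. (D2) equals $(1+o(1))M_n$, and $M_{n+1}/M_n=w_n+O(1)$. Eq. (D1) follows.

### 4. Asymptotics of the zeros

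We compare $D$ with a theta function, as is done for the deformed exponential [19]. Put $z=\zeta/(r^kR_k)$ and divide $D(z)$ by its term of index $k$. The result is

$$\sum_{j\ge-k}(-\zeta)^jr^{j(j-1)/2}\,\frac{I_{k+j}}{I_kR_k^{\,j}}.$$

By Eq. (D1), the last factor tends to 1 for fixed $j$, and is at most $C^{|j|}$ uniformly in $k$. As $k\to\infty$, the sum therefore converges locally uniformly on $\zeta\ne0$ to Jacobi's triple product

$$\sum_{j\in\mathbb Z}(-\zeta)^jr^{j(j-1)/2}=\prod_{l\ge0}(1-r^{l+1})(1-\zeta r^l)(1-r^{l+1}/\zeta).$$

This product has winding number zero on the circle $|\zeta|=|r|^{1/2}$. Its only zero in $|r|^{1/2}\le|\zeta|\le|r|^{-1/2}$ is the simple zero $\zeta=1$.

We divided by a multiple of $\zeta^k$. For large $k$, the function $D$ thus has exactly $k$ zeros in $|\zeta|<|r|^{1/2}$, and its next zero is at $\zeta=1+o(1)$. So $\kappa_k\sim r^kR_k$, which is (iii).

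### 5. Weak motifs

As $t\to0$, the coefficients satisfy $I_n\le\int_0^\infty e^y\phi(x_*+y)\,dy\le C$. Moreover,

$$I_1\to c,\qquad I_2\to I_2^0=\phi(\theta)\big(\phi(\theta)-\theta c\big)>0.$$

Therefore

$$rD(\zeta/r)=\sum_n(-\zeta)^nr^{(n-1)(n-2)/2}I_n\longrightarrow-c\zeta+I_2^0\zeta^2$$

locally uniformly. By Hurwitz's theorem, $\kappa_1\sim rI_2^0/c$. Finally, $r\sim-t$ and

$$c(1-c)\tau^c=\sum_{n\ge1}\frac{h_n^2t^n}{n!}\sim\phi(\theta)^2t,$$

which gives (iv). ∎

## Appendix E: A growing number of outliers in finite networks

### 1. Localization of the eigenvalues

Assume aligned motifs, so that $\mathbb E[A_{ij}\,|\,x]=K_t(x_i,x_j)$ for $i\ne j$. Let $\psi_k$ be real orthonormal eigenfunctions of $\mathcal K_t$, defined pointwise by $\kappa_k\psi_k(x)=\langle K_t(x,\cdot),\psi_k\rangle$.

For a cutoff $m=m_N$, define

$$\Psi_{ik}=\frac{\psi_k(x_i)}{\sqrt N}\ \ (k<m),\qquad\Lambda={\rm diag}(\kappa_k)_{k<m},\qquad\Sigma(x)=\sum_{k<m}\psi_k(x)^2.$$

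Write $\mathbf A/N=\Psi\Lambda\Psi^\top+\mathbf R$. Separating the random part, the neglected modes and the diagonal gives

$$\|\mathbf R\|\le\frac{\|\mathbf W\|}N+\|\mathbf R'\|_F+\frac1N\max_i\sum_{k<m}|\kappa_k|\psi_k(x_i)^2,\qquad\mathbb E\|\mathbf R'\|_F^2\le\sum_{k\ge m}\kappa_k^2, \tag{E1}$$

where $\mathbf R'$ is the off-diagonal contribution of the modes $k\ge m$.

**Lemma.** *Suppose that $\epsilon_N:=(\mathbb E[\Sigma(G)^2]/N)^{1/4}\to0$ and that $\|\mathbf R\|\le\rho_N$ w.h.p. Then w.h.p. the spectrum of $\mathbf B$ lies in the union of the central disc $|z|\le C\rho_N$ and the discs*

$$|z-\kappa_k|\le\epsilon_N|\kappa_k|+C\rho_N,\qquad k<m.$$

*Each connected component that does not contain the central disc holds as many eigenvalues as it has discs.*

*Proof.* Let $\tilde{\mathbf S}=-\mathbf S/\beta$, whose diagonal entries average to one. The matrices $\Psi^\top\Psi$ and $\mathbf M=\Psi^\top\tilde{\mathbf S}\Psi$ both have mean equal to the identity $\mathbf 1$. The variances of their entries sum to at most $C\epsilon_N^4$. So w.h.p. both lie within $\epsilon_N/2$ of $\mathbf 1$.

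The matrix $\mathbf L=\mathbf M^{-1}\Psi^\top\tilde{\mathbf S}$ is then a left inverse of $\Psi$ of bounded norm. The map $(y,w)\mapsto\Psi y+w$ from $\mathbb C^m\oplus\ker\mathbf L$ to $\mathbb C^N$ has inverse $v\mapsto(\mathbf Lv,\,v-\Psi\mathbf Lv)$, so its condition number is bounded.

In these coordinates, $\mathbf B=\Psi\Lambda\mathbf M\mathbf L+\mathbf R\tilde{\mathbf S}$ becomes

$$\Lambda_0+\Lambda_0\mathbf E_1+\mathbf E_2,\qquad\Lambda_0=\Lambda\oplus0,\quad\|\mathbf E_1\|\le\epsilon_N/2,\quad\|\mathbf E_2\|\le C\rho_N/2,$$

for a suitable constant $C$. Outside the discs,

$$\|(z-\Lambda_0)^{-1}\Lambda_0\|<\frac1{\epsilon_N},\qquad\|(z-\Lambda_0)^{-1}\|<\frac1{C\rho_N}.$$

Hence $z-\Lambda_0-s(\Lambda_0\mathbf E_1+\mathbf E_2)$ is invertible there for all $s\in[0,1]$. Continuity of the eigenvalues in $s$ concludes the proof. ∎

### 2. Proof of Theorem 3(ii)

Choose $\nu<\nu'<\nu''<1/2$, and let $m$ be the number of $k$ with $|\kappa_k|\ge N^{-\nu''}$. By Eq. (C6),

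$$m=O(\log N),\qquad\sum_{k\ge m}\kappa_k^2\le N^{-2\nu''+o(1)}.$$

Bessel's inequality gives $\sum_k\kappa_k^2\psi_k(x)^2\le\|K_t(x,\cdot)\|^2\le Ce^{C|x|}$. Thus $\Sigma(x)\le CN^{2\nu''}e^{C|x|}$, while $\mathbb E\Sigma(G)=m$. Splitting the expectation at $|G|=(\log N)^{2/3}$ yields $\mathbb E[\Sigma(G)^2]\le N^{2\nu''+o(1)}$. So $\epsilon_N$ is bounded by a negative power of $N$.

The diagonal term in Eq. (E1) is w.h.p. at most $N^{\nu''-1+o(1)}$. With Eq. (A2), the Lemma therefore applies with $\rho_N=N^{-\nu'}$.

Unstable modes are eigenvalues of $\mathbf B$ with real part below $-\varrho$, where $\varrho=N^{-\nu}/\beta$. The discs are centered on the real axis, and those that meet $[-2\varrho,-\varrho/2]$ have total diameter $o(\varrho)$. Each of the intervals $[-2\varrho,-\varrho]$ and $[-\varrho,-\varrho/2]$ is thus crossed by a vertical line that misses every disc.

Counting the eigenvalues to the left of these two lines gives, w.h.p.,

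$$n_-(2\varrho)\le U_N\le n_-(\varrho/2).$$

Eq. (10) now follows from Eq. (9). ∎

### 3. Proof of Theorem 5

For binary connections, $x\mapsto K_t(x,\cdot)$ is a continuous curve in $L^2(\gamma)$ with limits at $\pm\infty$. Its range is therefore relatively compact. Since $\psi_k\to0$ weakly, it follows that

$$|\kappa_k|\,\|\psi_k\|_\infty=\sup_x|\langle K_t(x,\cdot),\psi_k\rangle|\to0.$$

By Theorem 4(i) and (iii), $\bar q=\sup_k|\kappa_{k+1}/\kappa_k|<1$. Summing geometric series, we find as $m\to\infty$

$$\mathbb E[\Sigma(G)^2]\le2\sum_{l<m}\sum_{k\le l}\|\psi_k\|_\infty^2=o(\kappa_m^{-2}),$$

$$\sum_{k<m}|\kappa_k|\|\psi_k\|_\infty^2=o(|\kappa_m|^{-1}),\qquad\sum_{k\ge m}\kappa_k^2=O(\kappa_m^2).$$

Choose $m_N$ so that $\sqrt N|\kappa_m|$ tends to zero slowly enough that $\epsilon_N\to0$ and the diagonal term in Eq. (E1) is $o(N^{-1/2})$. By Eq. (A2), the Lemma applies with $\rho_N=O(N^{-1/2})$.

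Any two centers satisfy $|\kappa_k-\kappa_l|\ge(1-\bar q)\max(|\kappa_k|,|\kappa_l|)$. For $L$ large enough, each disc with $|\kappa_k|\ge L/\sqrt N$ therefore has radius below $|\kappa_k|/2$ and is disjoint from all the others. It contains exactly one eigenvalue, which is real because $\mathbf B$ is real. The remaining discs lie in $|z|\le2L/\sqrt N$.

If $J_0<1/(2\beta L)$, the eigenvalues in those remaining discs give stable modes. With $\varrho=1/(\beta J_0\sqrt N)$, we obtain $n_-(2\varrho)\le U_N\le n_-(\varrho/2)$.

By Eq. (13), $|\kappa_k|$ falls below a given constant multiple of $N^{-1/2}$ when

$$k\log(1/q)+\tfrac12\log k=\tfrac12\log N+O(1),$$

that is, at $k=(\log N-\log\log N)/(2\log(1/q))+O(1)$. The negative $\kappa_k$ are those of odd index, which gives Eq. (15). ∎
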